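# A Short Proof of Convergence for Self-similar Kohonen Networks on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A Kohonen network of $N$ points on a circle can be trained on copies of itself, rotated by independent uniform angles. The main theorem of Clippingdale and Wilson (1996) states that, for a suitable constant learning coefficient $\alpha$, the points approach equal spacing with probability 1.*

*This paper gives a short, self-contained proof. It combines an elementary observation about the shortest interval, a union bound near equal spacing, and the maximum principle. For the original rule, which discards tied inputs, the proof covers every $0<\alpha<2/N$ and every initial set of distinct points; coincident points never move under that rule. When ties are instead broken by half-open cells, it covers every $0<\alpha<1$ and every initial configuration.*

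**Keywords**—Self-similarity, Kohonen learning rule, Almost sure convergence, Maximum principle.

## 1. INTRODUCTION: CONVERGENCE WITHOUT ANNEALING

The rigorous study of Kohonen's learning rule (Kohonen, 1984) goes back to Cottrell and Fort (1987), who proved ordering and convergence for a chain of units with uniform inputs. Later results are surveyed by Cottrell et al. (1998). The version in which only the winning unit moves, with a constant learning coefficient, was treated as a Markov chain by Burton and Faris (1996) and by Bouton and Pagès (1997). In these studies the inputs come from a fixed distribution, and the network goes on fluctuating unless the coefficient is reduced to zero.

Clippingdale and Wilson (1996) found a network which behaves differently. Its units lie on a circle, and its input is a uniformly rotated copy of the network itself. Their Theorem 2 asserts that there is a constant coefficient for which the network converges almost surely to equal spacing, whatever its initial state. How does the network find its way there from a distant state? Two explanations suggest themselves:

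1. The *average* rotation reduces the irregularity, and for small coefficients this outweighs the fluctuations.
2. In each irregular state, *some* rotation makes an improvement, so the network cannot be trapped away from equal spacing.

The proof of Clippingdale and Wilson, which is the only earlier one we know, follows the first explanation. We follow the second, which needs much less calculation and gives more. Under the original rule, convergence holds for all $0<\alpha<2/N$ and all distinct initial points. Distinctness is necessary under that rule, so this contains the original theorem. With the convention for ties in Section 2, convergence holds for all $0<\alpha<1$ and all initial configurations.

Several ingredients are borrowed. The division into a global and a local step is due to Clippingdale and Wilson. So are the observations that a one-to-one assignment of inputs to units averages the intervals, and that other assignments are rare near equal spacing [their (A.24) and (A.27)]; both are derived afresh below. Steering a network by favourable inputs is familiar from the Markov chain literature cited above. The maximum principle for Markov chains is classical (see Pal & Mesikepp, 2025, Theorem 5.6, for the finite case), as is the device of maximising a minimum and then counting how often it is attained. Newman (2018) uses closed invariant sets in a related way, to pass from local to global synchronisation of continuous random maps. What we add is the choice of rotation in Lemma 1, and the way it is combined with these ingredients.

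Section 2 defines the network. Section 3 deals with ties, outlines the argument and compares it with the original. The complete proof of convergence is in the Appendix.

## 2. NETWORK GEOMETRY AND LEARNING RULE

Fix $N\ge2$ and $0<\alpha<1$, and scale the circle to have circumference $N$. A *configuration* $x$ is an unordered collection of $N$ points on it, called *units*, with repetitions allowed. The configurations form a compact metric space, the $N$-torus modulo permutations.

We unroll a configuration into a nondecreasing sequence $(x_i)_{i\in\mathbb Z}$ with $x_{i+N}=x_i+N$, unique up to a shift of the index. A convergent sequence of configurations can be indexed so that each coordinate converges. The *interval* $[x_{i-1},x_i]$ has length $\gamma_i=x_i-x_{i-1}$, and the *state vector* is

$$\phi=(\gamma_0-1,\ldots,\gamma_{N-1}-1). \tag{1}$$

Its entries, indexed modulo $N$, sum to zero. Its Euclidean norm $\|\phi\|$ is a continuous function of $x$, and vanishes exactly when $x$ is equally spaced, or *regular*.

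A rotation $\theta$ produces the *inputs* $x_i+\theta$. Unit $j$ *wins* the inputs in its cell

$$R_j=\left(\frac{x_{j-1}+x_j}{2},\ \frac{x_j+x_{j+1}}{2}\right]. \tag{2}$$

The cells partition the line, and each input is won by a nearest unit. The units then move to

$$x_j'=x_j+\alpha\sum_{i:\ x_i+\theta\in R_j}(x_i+\theta-x_j). \tag{3}$$

Write $F(x,\theta)$ for the new configuration, sorted again if necessary. The network evolves by $x(n)=F(x(n-1),\theta(n))$, where the $\theta(n)$ are independent and uniform modulo $N$. It *converges* if $\|\phi(n)\|\to0$.

Clippingdale and Wilson require a winner to be strictly nearer than all other units, so that tied inputs are discarded. We call this the *strict rule*. In the absence of ties it is identical to (3).

It is useful to read (3) as a transfer of length:

> **(T)** An input at distance $d>0$ from its winner lies in the interior of one of the two intervals meeting at that unit. It takes length $\alpha d$ from this interval and gives it to the other.

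Adding these transfers gives the new differences $\gamma_i'=x_i'-x_{i-1}'$. If all of them are nonnegative, no sorting is needed, and we keep the same indices.

## 3. NETWORKS DRIVEN BY UNIFORM ROTATIONS

### 3.1. Persistence of Distinct Units

The treatment of ties matters only if two units coincide.

**THEOREM 1.** *Let the initial units be distinct. With probability 1, rule (3) and the strict rule agree for as long as the units remain distinct. If $\alpha<2/N$, they remain distinct for ever.*

*Proof.* When the units are distinct, a tie requires an input to land on the midpoint of an interval. Only finitely many $\theta$ modulo $N$ do this, which proves the first assertion. An interval of length $\gamma$ has at most $N$ inputs in its interior, each within $\gamma/2$ of its winner. By (T), its new length is at least $(1-\alpha N/2)\gamma$, which proves the second. □

### 3.2. Mechanism of Convergence

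Suppose that the rotation equals the length $m>0$ of the shortest interval. Each interval then receives one input, and gives away at most a fraction $\alpha$ of its excess over $m$. If the network is irregular, the direction of rotation can be chosen so that a shortest interval gains. This is the content of Lemma 1.

Near a regular configuration, most rotations simply average $\phi$ with a cyclic shift of itself. Repeated averaging contracts geometrically, so the probability of ever meeting any other kind of step is $O(\|\phi\|)$. This is Lemma 2.

Theorem 2 joins the two by considering the configurations near which failure to converge is most likely. No update can leave this set. By Lemma 1 it therefore contains a regular configuration, and by Lemma 2 the greatest probability of failure is zero.

### 3.3. Discussion

3.3.1. *The Role of Ties.* Under the strict rule, two coincident units never win an input, and so never separate. The initial state in the original theorem must therefore be understood to have distinct units.

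Some restriction on $\alpha$ is also needed under that rule. Take $N=4$ and $\alpha=2/3$, with units at $\pm\frac14$ and $\pm\frac12$. If $\theta=2+t$ with $|t|<\frac14$, the units at $\frac12$ and $\frac72\equiv-\frac12$ each win two inputs, and both move to $2+4t/3$. The strict rule thus fails with probability at least $1/8$ from this state. Theorems 1 and 2 show that, for every $0<\alpha<1$, an exact collision is almost surely the only way in which it can fail.

3.3.2. *Comparison with the Original Proof.* Table 1 shows what replaces each part of the earlier argument.

**TABLE 1. The Steps in the Two Proofs**

| Step | Clippingdale and Wilson (1996) | This paper |
|---|---|---|
| Far from regularity | Drift integral, variance bound through correlation functions, choice of small $\alpha$, stopped supermartingale | One rotation and the inequality (A.1) |
| Near regularity | Worst-case contraction factor, bound on neutral steps, change of time index, infinite product | One second-moment identity and a union bound |
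| Conclusion | Repeated attempts at successive return times | Maximum principle |

The new route also avoids a difficulty in the old one. The original Lemma 1 requires $\alpha<3\gamma_{\min}\varepsilon^2/(N^4\gamma_{\max}^3)$, where $\gamma_{\min}$ is the shortest interval at the current iteration. No lower bound for $\gamma_{\min}$ along the trajectory is given there, so a further argument is needed to obtain one constant $\alpha$. Here no such bound is required.

## 4. CONCLUSIONS: ONE GOOD ROTATION IS ENOUGH

Convergence on the circle follows from two facts: every irregular configuration can be improved by one rotation, and nearly regular configurations converge with probability close to 1. Neither fact needs a small learning coefficient. This agrees with the simulations of Clippingdale and Wilson, who observed convergence for coefficients as large as $0.9$.

The argument relies on compactness, and gives no estimate of how the time to reach near-regularity grows with $N$. It also relies on the cyclic order of the units, and does not cover two-dimensional networks.

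## APPENDIX: PROOF OF ALMOST SURE CONVERGENCE TO EQUAL SPACING

Lemma 1 is deterministic and applies to all irregular configurations. Lemma 2 bounds the probability of failure near regularity. The theorem follows from the two. Throughout, $N\ge2$, $0<\alpha<1$, and updates are made by (3).

### Preliminaries

While each input keeps the same winner, (3) is affine in $x$ and $\theta$. This has two consequences.

**(C1)** *For each $x$, the map $\theta\mapsto F(x,\theta)$ is left-continuous.* The cells are open on the left, so a small decrease in $\theta$ leaves every input in its cell.

**(C2)** *If $x^{(r)}\to x$, then $F(x^{(r)},\theta)\to F(x,\theta)$ for all but finitely many $\theta$ modulo $N$.* Exclude those $\theta$ which put an input of $x$ on a cell boundary. Every input is then interior to its cell, and keeps its winner when $x$ is slightly perturbed.

Both statements hold even when units coincide. Finally, let

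$$f(x)=\operatorname{Prob}\{\text{the network started at }x\text{ does not converge}\}.$$

Since $F$ is Borel measurable, so is $f$.

**LEMMA 1.** *Let $x$ be irregular, with shortest interval of length $m$. For some $\theta$, the configuration $F(x,\theta)$ has no interval shorter than $m$, and has fewer intervals of length $m$ than $x$ has.*

*Proof.* Choose $j$ with $\gamma_j=m<\gamma_{j+1}$. It suffices to find $\theta$ for which

(a) no interval of length $m$ gives away any length;

(b) every longer interval stays longer than $m$;

(c) unit $j$ wins an input to its right, so that by (T) $\gamma_j$ gains.

Suppose $m>0$, and let $\theta=m$ or $-m$. The interval $[x_{i-1},x_i]$ contains the input $x_{i-1}+m$ or $x_i-m$, respectively, and has no other input in its interior. This input is at distance $\gamma_i-m$ from one endpoint, hence within $\gamma_i-m$ of its winner. The interval therefore gives away at most $\alpha(\gamma_i-m)$, and

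$$\gamma_i'-m\ \ge\ (1-\alpha)(\gamma_i-m). \tag{A.1}$$

So (a) and (b) hold for either sign. The input in $[x_j,x_{j+1}]$ lies at distance $m$ from $x_j$ for one sign, and $\gamma_{j+1}-m$ for the other. These distances are positive and sum to $\gamma_{j+1}$, so one of them is at most $\gamma_{j+1}/2$. That sign gives (c).

If $m=0$, take $\theta>0$ small. An interval of length zero has no interior, which gives (a). Every input is within $\theta$ of its winner, so no unit moves more than $N\theta$, which gives (b). The input $x_j+\theta$ gives (c). □

**LEMMA 2.** *Let $\rho=\sqrt{\alpha^2+(1-\alpha)^2}<1$. If $x$ has state vector $\phi(0)$, then*

$$f(x)\le\frac{4N}{1-\rho}\,\|\phi(0)\|.$$

*Proof.* Write each rotation as $\theta=k+u$, with $k$ uniform on $\{0,\ldots,N-1\}$ and $u$ independent of $k$ and uniform on $[-\frac12,\frac12)$. Consider a step from a state $\phi$ at which

$$|u|<\tfrac12-2N\|\phi\|. \tag{A.2}$$

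For every $j$,

$$|x_{j-k}+\theta-x_j|=\Big|u-\sum_{i=j-k+1}^{j}\phi_i\Big|<\tfrac12-N\|\phi\|\le\tfrac12\min_i\gamma_i .$$

So unit $j$ wins the input $x_{j-k}+\theta$, and this accounts for all the inputs. Hence $x_j'=(1-\alpha)x_j+\alpha(x_{j-k}+\theta)$. The order is preserved, and $\phi'=(1-\alpha)\phi+\alpha S^k\phi$, where $(S^k\phi)_j=\phi_{j-k}$.

Now run this linear recursion whether or not (A.2) holds:

$$\psi(0)=\phi(0),\qquad \psi(n+1)=(1-\alpha)\psi(n)+\alpha S^{k(n+1)}\psi(n).$$

The entries of $\psi(n)$ sum to zero, so the average of $S^k\psi(n)$ over $k$ is zero. The cross term in $\|\psi(n+1)\|^2$ therefore has mean zero, and $E\|\psi(n+1)\|^2=\rho^2E\|\psi(n)\|^2$. Thus $E\|\psi(n)\|\le\rho^n\|\phi(0)\|$, and

$$E\sum_{n\ge0}\|\psi(n)\|\le\frac{\|\phi(0)\|}{1-\rho}. \tag{A.3}$$

In particular, $\psi(n)\to0$ almost surely.

By induction, $\phi(n)=\psi(n)$ for all $n$, unless $|u(n+1)|\ge\frac12-2N\|\psi(n)\|$ for some $n$. Since $u(n+1)$ is independent of $\psi(n)$, the $n$th of these events has probability at most $4N\,E\|\psi(n)\|$. Summing over $n$ and using (A.3) gives the bound. □

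**THEOREM 2.** *Let $N\ge2$. Under rule (3), for every $0<\alpha<1$ and every initial configuration, $\|\phi(n)\|\to0$ with probability 1. Under the strict rule, the same holds for every $0<\alpha<2/N$ and every initial configuration of distinct units.*

*Proof.* Let $s=\sup f$. Let $Z$ be the set of configurations $x$ for which there is a sequence $x^{(r)}\to x$ with $f(x^{(r)})\to s$. It is the intersection of the closures of the sets $\{f>s-\varepsilon\}$, $\varepsilon>0$, so it is compact and nonempty.

We first show that no update leaves $Z$. Take $x\in Z$ and such a sequence. Conditioning on the first rotation gives

$$\frac1N\int_0^N\big[s-f(F(x^{(r)},\theta))\big]\,d\theta=s-f(x^{(r)})\longrightarrow0. \tag{A.4}$$

The integrands are nonnegative, so along a subsequence they tend to zero for almost every $\theta$. By (C2), $F(x,\theta)\in Z$ for almost every $\theta$. Since $Z$ is closed, (C1) extends this to every $\theta$.

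The length of the shortest interval is continuous, so it attains a maximum on $Z$. Among the maximisers, choose $x$ with the fewest shortest intervals. If $x$ were irregular, Lemma 1 would give a point of $Z$ contradicting this choice. So $x$ is regular.

Take $x^{(r)}\to x$ with $f(x^{(r)})\to s$. The state vectors of $x^{(r)}$ tend to zero, so Lemma 2 gives $s=0$. This proves the first assertion, and the second follows by Theorem 1. □

*Note.* The same proof gives a rate. Fix $\rho<\lambda<1$, and define convergence to mean $\lambda^{-n}\|\phi(n)\|\to0$. This event is unaffected by dropping the first iteration, so (A.4) still holds. Lemma 2 also still holds, because $E\sum_n\lambda^{-n}\|\psi(n)\|<\infty$. In both cases of Theorem 2, therefore, $\|\phi(n)\|=o(\lambda^n)$ almost surely.
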